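# Well-Conditioned Optimal Basic Feasible Solutions in Perturbed Infinite Linear Programs with Bounded Variables

Claude

*Autonomous unpublished manuscript*

A countably infinite linear program need not have an optimal basic feasible solution. We show that every feasible one with bounded variables and absolutely summable rows and costs acquires such a solution after a controlled perturbation of its right-hand side. The solution has strictly positive support, dual prices, and a basis of prescribed conditioning. Up to an arbitrarily small rounding term, perturbations $\varepsilon_i$ yield conditioning margins $\gamma_i$ for every constraint matrix whenever $\sum_i e^{-\varepsilon_i/\gamma_i}\le 1/15$. This fails, even in finite dimensions, if $1/15$ is replaced by $2$. We apply the results to network flow and infinite horizon planning problems.

## 1. Introduction

This paper concerns Countably Infinite Linear Programs (CILPs), which arise in infinite horizon planning and in flows on infinite networks [1,12].

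A finite-dimensional linear program (LP) with bounded variables, if feasible, attains its optimum at a Basic Feasible Solution (BFS). Ghate and Smith [6] examined why extreme points of CILPs may fail to be basic. They proved that an extreme point is a BFS when it has Strictly Positive Support (SPS), that is, when its nonzero components are bounded away from zero. Later simplex methods [5,13] also rest on regularity assumptions. For instance, [13] requires a uniform positive lower bound on the nonzero slacks at all extreme points. Example 1 shows that such assumptions can fail at the optimum, and that SPS says nothing about the conditioning of a basis.

**Example 1** (part (a) is a variant of examples in [6,12]) Let all variables lie in $[0,2]$.

(a) Minimize $x_1$ subject to $x_i-x_{i+1}=2^{-i}$ for $i=1,2,\dots$. The feasible solutions are $x_i=\lambda+2^{1-i}$ with $0\le\lambda\le1$. At the optimum $\lambda=0$ no variable is at a bound, so the optimum is not basic.

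(b) The system $x_i-2x_{i+1}=-1$ for $i<n$, $x_n=1$ has the BFS $(1,\dots,1)$. Every variable is at distance one from its bounds. Yet a change of $2^{1-n}$ in the last right-hand side drives $x_1$ to a bound.

We ask how far the right-hand side must move before both defects disappear. Conditioning is measured by margins $\gamma_i$. A BFS has margin $\gamma$ if its basis stays feasible under every change $r$ of the right-hand side that lies in the span of the basic columns and satisfies $\sum_i r_i^2/\gamma_i^2\le1$. For feasible programs with bounded variables and absolutely summable rows and costs, we prove the following.

(i) Up to an arbitrarily small rounding, every feasible solution is the mean of a random BFS with SPS and margin $\gamma$. Its $i$th right-hand side deviates from the original with standard deviation at most $\gamma_i$ and with exponential tails (Theorem 2.6).

(ii) Suppose $\sum_i e^{-\varepsilon_i/\gamma_i}\le1/15$. Then some perturbation of at most $\varepsilon_i$ in the $i$th constraint, plus an arbitrarily small rounding term, produces an optimal BFS with SPS, margin $\gamma$ and dual prices (Theorem 2.8). No further regularity is assumed.

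(iii) In (ii), $1/15$ cannot be replaced by $2$, nor $e^{-t}$ by any function that is $o(e^{-t})$. For polytopes in $R^m$, the worst-case sup-norm price of margin $\gamma$ is $\gamma(\ln m+O(1))$ (Corollary 2.10).

These results concern nearby programs. They do not assert that all extreme points are basic or that the BFS obtained is nondegenerate.

To our knowledge the bounds are new for LPs as well. Smoothed analysis gives a well-conditioned optimal basis after a random perturbation of all the data [14], but its estimates deteriorate polynomially with the dimension. The closest work in technique is in discrepancy theory. If the variables lie in $[0,1]$ and the columns have Euclidean norm at most one, then a margin above $1/2$ forces every variable to a bound. In that special case (i) recovers the covariance bound of the Gram–Schmidt walk [2,8]. There one even has subgaussian tails [2] and, by the recent solution of the Komlós problem, a dimension-free discrepancy bound [7]. Example 2 shows that neither improvement holds in our setting.

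Our proof borrows the orthogonality accounting of [2], the freezing of nearly tight variables from [10], and the use of maximal measures from Choquet theory [11]. Its key step is to move along the normal of the nearest bound, with distance measured in the space of right-hand sides.

## 2. Existence of well-conditioned basic feasible solutions

We write CILPs in bounded-variable form:

$$\min\ c\cdot x\quad\text{subject to}\quad \sum_j a_{ij}x_j=b_i\ \ \forall i,\qquad 0\le x_j\le U_j\ \ \forall j. \tag{1}$$

The index sets are finite or countable. Throughout, $c$ and every row $a_i$ of $A$ belong to $l_1$, every $U_j$ is positive, and $\sup_jU_j<\infty$. The $j$th column is denoted $A_j$. The box $Q=\prod_j[0,U_j]$ is compact and metrizable in the product topology, and the cost and the rows are continuous on it.

For $z\in Q$, let $s_j(z)=\min\{z_j,U_j-z_j\}$, and let $S(z)=\{j:s_j(z)>0\}$ be the set of free variables. Let $\beta(z)$ be the subspace of vectors in $l_\infty$ that vanish outside $S(z)$. The definitions of [6] take the following form.

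**Definition 2.1.** A point $z\in Q$ is a BFS, for the right-hand side $Az$, if $u=0$ is the only solution of $Au=0$ in $\beta(z)$. It has SPS if $\inf_{j\in S(z)}s_j(z)>0$.

Fix numbers $\gamma_i\ge0$ and put

$$\|r\|_\gamma=\Big(\sum_i r_i^2/\gamma_i^2\Big)^{1/2}.$$

Here a term with $\gamma_i=0$ equals $0$ if $r_i=0$ and $\infty$ otherwise. For a set $J$ of variables, let $V(J)$ be the space of finitely supported $u$ that vanish outside $J$ and satisfy $\|Au\|_\gamma<\infty$.

**Definition 2.2.** A point $z\in Q$ has margin $\gamma$ if

$$|u_j|\le s_j(z)\,\|Au\|_\gamma\qquad\text{for all } j \text{ and all } u\in V(S(z)). \tag{2}$$

When the columns have finite norm, (2) says that each free column $A_j$ is at distance at least $1/s_j(z)$ from the span of the other free columns. Thus one inequality controls both the slacks and the inverse of the basis. Let $W(z)$ be the closure of $\{Au:u\in V(S(z))\}$ in the norm $\|\cdot\|_\gamma$.

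**Proposition 2.3.** Suppose $z$ is a BFS with margin $\gamma$, and $r\in W(z)$ satisfies $\|r\|_\gamma\le1$. Then $Au=r$ has exactly one solution $u\in\beta(z)$, and $z+u\in Q$.

*Proof.* Take $u^n\in V(S(z))$ with $Au^n\to r$. By (2), $u^n$ is Cauchy in $l_\infty$. Its limit $u\in\beta(z)$ satisfies $Au=r$ and $|u_j|\le s_j(z)$ for all $j$. Uniqueness holds because $z$ is a BFS. $\square$

We shall construct points with margin $\gamma$ by splitting a point into two, and we need functions that do not increase on average under a split. Let $\mathcal G$ be the family of functions on $R\times[0,\infty)$ consisting of $r^2+\sigma^2$ and, for each $t\ge0$,

$$g_t(r,\sigma)=\min\{1,\,e^{2-(t-r)/\sigma}\}\quad(\sigma>0),\qquad g_t(r,0)=\mathbf 1\{r>t\}.$$

Every $g\in\mathcal G$ is non-negative, lower semicontinuous, and nondecreasing in $\sigma$.

**Lemma 2.4.** Let $\delta,\rho>0$ with $\delta+\rho\le1$. Let $|\alpha|\le\sigma$ and $\sigma'=\sqrt{\sigma^2-\alpha^2}$. Then for all $g\in\mathcal G$ and $r\in R$,

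$$\delta\, g(r+\rho\alpha,\sigma')+\rho\, g(r-\delta\alpha,\sigma)\le(\delta+\rho)\,g(r,\sigma). \tag{3}$$

*Proof.* For $g=r^2+\sigma^2$, the left side minus the right side is $\delta\alpha^2(\rho(\delta+\rho)-1)\le0$.

For $g=g_t$ we may assume $\alpha\ne0$ and $g_t(r,\sigma)<1$. By scaling we may also assume $\sigma=1$, so that $t-r>2$. Put $d=t-r+\delta\alpha$ and $v=(\delta+\rho)\alpha$. Then $g_t(r-\delta\alpha,1)\le e^{2-d}$. We claim that

$$g_t(r+\rho\alpha,\sigma')\le e^{2-d}(1+v). \tag{4}$$

Note that $d-v=t-r-\rho\alpha>1$. If $\sigma'=0$, the left side of (4) is therefore zero, and $1+v\ge0$. Otherwise let $k=(1-\alpha^2)^{-1/2}$. Taking logarithms, it suffices to show that

$$v-\ln(1+v)\le(k-1)(d-v).$$

If $\alpha>0$, this holds because $v-\ln(1+v)\le\alpha^2/2\le k-1$. If $\alpha<0$, then $d-v>2$ and

$$v-\ln(1+v)\le\sum_{n\ge2}\frac{|\alpha|^n}{n}\le\sum_{n\ge1}\frac{\alpha^{2n}}{n}=2\ln k\le2(k-1).$$

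This proves (4). The left side of (3) is thus at most

$$(\delta+\rho)e^{2-d}(1+\delta\alpha)\le(\delta+\rho)e^{2-d+\delta\alpha}=(\delta+\rho)g_t(r,1).\qquad\square$$

Next we fix a rounding threshold $\eta$. Every $\eta>0$ is called admissible. The value $\eta=0$ is admissible if there are finitely many variables or if $\sup_j\|A_j\|_\gamma<\infty$.

Let $F(z)=\{j:s_j(z)>\eta\}$. Let $\hat z$ be obtained from $z$ by moving each variable outside $F(z)$ to its nearer bound, with ties going to zero. Then $S(\hat z)=F(z)$ and $\|\hat z-z\|_\infty\le\eta$. Write $F_n(z)=F(z)\cap\{1,\dots,n\}$ and $F_\infty(z)=F(z)$.

Call $\theta$ a test vector if it is finitely supported and $\sum_i\gamma_i^2\theta_i^2\le1$. For such $\theta$, define

$$\sigma_\theta(J)=\sup\{\theta\cdot Au:\ u\in V(J),\ \|Au\|_\gamma\le1\}.$$

This number lies in $[0,1]$ and is nondecreasing in $J$. Each pair $(g,\theta)$ with $g\in\mathcal G$ gives potentials

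$$\Phi_n(z)=g\big(\theta\cdot(Az-b),\ \sigma_\theta(F_n(z))\big),\qquad n=1,2,\dots,\infty.$$

For finite $n$, let $D_n$ be the set of $z\in Q$ such that $|u_j|\le s_j(z)\|Au\|_\gamma$ for all $j$ and all $u\in V(F_n(z))$.

For finite $n$ we have $F_n(z')\supseteq F_n(z)$ whenever $z'$ is close enough to $z$. Hence $\Phi_n$ is lower semicontinuous and $D_n$ is closed. Moreover, $V(F(z))$ is the increasing union of the spaces $V(F_n(z))$. It follows that $\Phi_n\uparrow\Phi_\infty$, that the sets $D_n$ decrease, and that $\hat z$ has margin $\gamma$ whenever $z\in\bigcap_nD_n$.

An *$n$-split* of $z$ consists of $u\ne0$ and $\delta,\rho>0$ such that $z^+=z+\rho u$ and $z^-=z-\delta u$ lie in $Q$ and

$$\delta\,\Phi_n(z^+)+\rho\,\Phi_n(z^-)\le(\delta+\rho)\,\Phi_n(z)\qquad\text{for all }(g,\theta). \tag{5}$$

Observe that $z$ is the average of $z^+$ and $z^-$ with weights proportional to $\delta$ and $\rho$.

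**Lemma 2.5.** Let $\eta$ be admissible.

(a) For finite $n$, every $z\in Q\setminus D_n$ has an $n$-split.

(b) If $z\in\bigcap_nD_n$ and $\hat z$ is not a BFS, then $z$ has an $\infty$-split.

In both cases the points concerned form a Borel set, and the split can be chosen as a Borel function of $z$.

*Proof.* (a) Let $J=F_n(z)$. We choose $u\in V(J)$, so that $F_n(z^\pm)\subseteq J$. If $V(J)$ contains $u\neq0$ with $Au=0$, take $\delta=\rho=\min_{u_j\ne0}s_j(z)/|u_j|$. Then (5) holds because $g$ is nondecreasing in $\sigma$.

Otherwise $\|Au\|_\gamma$ is a Euclidean norm on the finite-dimensional space $V(J)$. For $j\in J$, let $v^j\in V(J)$ represent the functional $u\mapsto u_j$ in the corresponding inner product. Since $z\notin D_n$,

$$\rho=\min\{s_j(z)/\|Av^j\|_\gamma:\ j\in J,\ v^j\ne0\}$$

lies in $(0,1)$. Let $k$ attain the minimum. Put $u=\pm v^k/\|Av^k\|_\gamma$, with the sign that moves $z_k$ toward its nearer bound, and put $\delta=\min\{\rho,1-\rho\}$. For $j\in J$ we have

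$$\rho|u_j|\le\rho\|Av^j\|_\gamma\le s_j(z),$$

with equality throughout for $j=k$. Thus $z^\pm\in Q$ and $F_n(z^+)\subseteq J\setminus\{k\}$.

Now $V(J\setminus\{k\})$ is the orthogonal complement of the unit vector $u$ in $V(J)$. With $\alpha=\theta\cdot Au$, this gives

$$\sigma_\theta(J\setminus\{k\})^2=\sigma_\theta(J)^2-\alpha^2.$$

Lemma 2.4 and monotonicity in $\sigma$ yield (5). There are only finitely many choices of $J$, $k$ and the sign, so fixed tie-breaking makes the split Borel.

(b) Let $\rho=\inf_{j\in F(z)}s_j(z)$. This is positive if $\eta>0$ or if there are finitely many variables. In the remaining case, (2) applied to the $j$th unit vector gives $s_j(z)\|A_j\|_\gamma\ge1$, so again $\rho>0$.

Since $\hat z$ is not a BFS, there is a nonzero $u\in[-1,1]^\infty$ that vanishes outside $F(z)$ and satisfies $Au=0$. Take $\delta=\rho$. Then $z^\pm\in Q$, $Az^\pm=Az$ and $F(z^\pm)\subseteq F(z)$, which gives (5).

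The set of all such pairs $(z,u)$ is Borel, and its sections are $\sigma$-compact. By the Arsenin–Kunugui theorem (Theorem 18.18 in [9]), such a set has a Borel projection and a Borel selection. $\square$

**Theorem 2.6.** Let $x$ be feasible to (1), let $\gamma_i\ge0$ be arbitrary, and let $\eta$ be admissible. Then there is a random point $Z\in Q$ such that

(i) $\mathbb E Z=x$;

(ii) almost surely, $\hat Z$ is a BFS for the right-hand side $A\hat Z$, with SPS and margin $\gamma$;

(iii) for every test vector $\theta$ and every $t\ge0$,

$$\mathbb E\big[(\theta\cdot(AZ-b))^2\big]\le1,\qquad \mathbb P\big(\theta\cdot(AZ-b)>t\big)\le e^{2-t}.$$

*Proof.* For $n\le\infty$, let $M_n$ be the set of Borel probability measures $\mu$ on $Q$ that have mean $x$ and satisfy

$$\int\Phi_n\,d\mu\le g(0,1)\qquad\text{for all }(g,\theta).$$

Each $M_n$ contains the point mass at $x$. By lower semicontinuity it is closed, and hence compact, under weak convergence. The sets $M_n$ decrease, and their intersection is $M_\infty$ by monotone convergence.

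The function $q(z)=\sum_j2^{-j}z_j^2$ is continuous and strictly convex on $Q$. For finite $n$, let $\mu_n$ maximize $\int q\,d\mu$ over $M_n$. Suppose $\mu_n(D_n)<1$. Move the mass at each $z\notin D_n$ to the points $z^+,z^-$ of Lemma 2.5(a), in the proportion $\delta:\rho$. By (5) the new measure lies in $M_n$. It has a strictly larger integral of $q$, a contradiction. Hence $\mu_n(D_n)=1$.

Let $\mu$ be the weak limit of a subsequence of the $\mu_n$. The sets $M_n$ and $D_n$ are closed and decreasing, so $\mu\in M_\infty$ and $\mu(\bigcap_nD_n)=1$. Since $M_\infty\subseteq M_n$ for every $n$, the limit $\mu$ maximizes $\int q\,d\mu$ over $M_\infty$. Repeating the splitting argument with Lemma 2.5(b) shows that $\hat z$ is a BFS for $\mu$-almost every $z$.

Let $Z$ have distribution $\mu$. Then (i) and (ii) hold, SPS having been verified at the start of the proof of Lemma 2.5(b). Part (iii) follows from $\mu\in M_\infty$, because $r^2\le r^2+\sigma^2$ and $\mathbf 1\{r>t\}\le g_t(r,\sigma)$. $\square$

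We now bring in the objective. Call $\pi$ a *price vector* for $z\in Q$ if $\sum_i|\pi_i|\|a_i\|_1<\infty$ and the reduced costs $\bar c_j=c_j-\sum_i\pi_ia_{ij}$ satisfy

$$\bar c_j>0\Rightarrow z_j=0,\qquad \bar c_j<0\Rightarrow z_j=U_j.$$

Such a $z$ is optimal for the right-hand side $Az$. Indeed, $c\cdot(z'-z)=\bar c\cdot(z'-z)\ge0$ whenever $z'\in Q$ and $Az'=Az$. The next lemma is a version of the Brøndsted–Rockafellar argument [3].

**Lemma 2.7.** Suppose (1) is feasible with optimal value $c^*$, and let $\eta>0$. Then some $x^0\in Q$ has a price vector and satisfies $c\cdot x^0\le c^*$ and $|(Ax^0-b)_i|\le2\eta\|a_i\|_1$ for all $i$.

*Proof.* Delete zero rows and scale the others so that $\|a_i\|_1=1$. Then $b\in l_\infty$, and

$$f(\pi)=\min_{z\in Q}\{c\cdot z+\pi\cdot(b-Az)\}$$

is concave and Lipschitz on $l_1$, with $f\le c^*$. By Ekeland's principle [4], some $\pi\in l_1$ maximizes

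$$\pi'\mapsto f(\pi')-\eta\|\pi'\|_1-\eta\|\pi'-\pi\|_1.$$

By the sum rule for subdifferentials, $f$ has a supergradient $w=\eta(w^1+w^2)$ at $\pi$, where $\|w^1\|_\infty,\|w^2\|_\infty\le1$ and $\pi\cdot w^1=\|\pi\|_1$. Hence $\|w\|_\infty\le2\eta$ and $\pi\cdot w\ge0$. With $\kappa=f(\pi)-\pi\cdot w$, we have $\kappa\le c^*$ and

$$f(\pi')\le\kappa+\pi'\cdot w\qquad\text{for all }\pi'\in l_1. \tag{6}$$

The set $\{(b-Az,\tau):z\in Q,\ \tau\ge c\cdot z\}$ is convex and closed in the product topology. Suppose it omits $(w,\kappa)$. Separation then gives a finitely supported $\pi'$ and $\lambda\ge0$ with

$$\min_{z\in Q}\{\lambda\,c\cdot z+\pi'\cdot(b-Az)\}>\lambda\kappa+\pi'\cdot w.$$

Adding $f(\pi)=\kappa+\pi\cdot w$ and dividing by $1+\lambda$ shows that $(\pi+\pi')/(1+\lambda)$ violates (6).

So some $x^0\in Q$ satisfies $b-Ax^0=w$ and $c\cdot x^0\le\kappa$. This point attains the minimum defining $f(\pi)$. It therefore minimizes $\bar c\cdot z$ over $Q$, which means that $\pi$ is a price vector for $x^0$. $\square$

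**Theorem 2.8.** Suppose (1) is feasible with optimal value $c^*$. Let $\eta>0$, and let $\gamma_i,\varepsilon_i\ge0$ satisfy

$$p=\sum_{i:\gamma_i>0}e^{-\varepsilon_i/\gamma_i}\le\frac1{15}. \tag{7}$$

Then there are a right-hand side $b'$ with $|b_i'-b_i|\le\varepsilon_i+3\eta\|a_i\|_1$ for all $i$, and a BFS $y$ for $b'$, such that

(i) $y$ has margin $\gamma$, and $s_j(y)>\eta$ for all $j\in S(y)$;

(ii) $y$ has a price vector, and so is optimal for $b'$;

(iii) $c\cdot y\le c^*+15p\sum_j|c_j|U_j+\eta\|c\|_1$.

For an LP the same holds with $\eta=0$.

*Proof.* Take $x^0$ and $\pi$ from Lemma 2.7. For an LP with $\eta=0$, take an optimal primal–dual pair instead. Apply Theorem 2.6 to $x^0$ and the right-hand side $Ax^0$.

If $\gamma_i=0$, every multiple of the unit vector $e_i$ is a test vector, so $(AZ-Ax^0)_i=0$ almost surely. If $\gamma_i>0$, the test vectors $\pm e_i/\gamma_i$ give

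$$\mathbb P\big(|(AZ-Ax^0)_i|>\varepsilon_i\big)\le2e^2e^{-\varepsilon_i/\gamma_i}.$$

Let $\Omega$ be the event that $|(AZ-Ax^0)_i|\le\varepsilon_i$ for all $i$. Since $2e^2<15$, its complement has probability at most $2e^2p<1$. The cost varies by at most $\sum_j|c_j|U_j$ on $Q$, so

$$\mathbb E[c\cdot Z\mid\Omega]\le c\cdot x^0+15p\sum_j|c_j|U_j.$$

Because $\mathbb EZ=x^0$, every variable that is at a bound in $x^0$ is almost surely at that bound in $Z$, and hence in $\hat Z$. Thus $\pi$ is almost surely a price vector for $\hat Z$.

Choose an outcome $z$ in $\Omega$ that has all the almost sure properties and whose cost is at most $\mathbb E[c\cdot Z\mid\Omega]$. Put $y=\hat z$ and $b'=Ay$. The claims follow from $\|y-z\|_\infty\le\eta$. $\square$

The vector $\pi$ also prices the points $y+u$ of Proposition 2.3. So the basis of $y$ stays optimal for every $b'+r$ with $r\in W(y)$ and $\|r\|_\gamma\le1$.

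For an LP with $m$ constraints, (7) holds with $\gamma_i=\gamma$ and $\varepsilon_i=\gamma(\ln m+3)$. For a CILP whose rows are scaled so that $\|a_i\|_1\le1$, the choice

$$\varepsilon_i=\frac\varepsilon2,\qquad\eta=\frac\varepsilon6,\qquad\gamma_i=\frac{\varepsilon}{4\ln(i+1)+6} \tag{8}$$

satisfies (7) and gives $\|b'-b\|_\infty\le\varepsilon$.

We next show that the exponential in (7) cannot be improved. The example is a permutahedron.

**Example 2** Let $m\ge2$. Put $h_k=\sum_{l=k}^m1/l$ and $P_k=h_1+\dots+h_k$, with $P_0=0$. Then $h_1$ is the harmonic number $H_m$, and $P_m=m$. Use variables $y_1,\dots,y_m$ and a variable $w_T$ for each nonempty proper subset $T$ of $\{1,\dots,m\}$, all in $[0,m+1]$. Writing $y(T)=\sum_{i\in T}y_i$, the constraints are

$$y_i=1,\qquad i=1,\dots,m, \tag{9}$$

$$y(T)+w_T=P_{|T|}\ \ \forall T,\qquad y_1+\dots+y_m=m. \tag{10}$$

They are feasible because $P_k\ge k$.

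**Proposition 2.9.** Give the rows (9) margin $1$ and the rows (10) arbitrary margins. Let $\zeta\ge0$ be sufficiently small, depending only on $m$. If $(y,w)\in Q$ has this margin and satisfies each row of (10) to within $\zeta$, then $y$ is within $2\zeta$ in sup norm of a permutation of $h$.

*Proof.* Let $f(T)$ be the value of the left side of (10) for the set $T$, including the full set, and let $f(\emptyset)=0$. Thus $y(T)\le f(T)$ and $|f(T)-P_{|T|}|\le\zeta$. For small $\zeta$ no upper bound is attained, and $y_i\ge h_m-2\zeta>0$.

Call $T$ tight if $y(T)=f(T)$. If $T$ and $T'$ are tight, then

$$f(T)+f(T')\le f(T\cup T')+f(T\cap T').$$

Since $P_k$ is strictly concave in $k$, this is impossible for incomparable sets when $\zeta$ is small. So the tight sets form a chain from $\emptyset$ to $\{1,\dots,m\}$.

Suppose consecutive tight sets $T'\subset T$ differ by $k\ge2$ elements. Let $i$ minimize $y_i$ over $T\setminus T'$. Then

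$$w_{T\setminus\{i\}}=f(T\setminus\{i\})-f(T)+y_i\le\frac{P_{|T|}-P_{|T'|}}k-h_{|T|}+4\zeta,$$

and

$$\frac{P_{|T|}-P_{|T'|}}k-h_{|T|}=\frac1k\sum_{l=|T'|+1}^{|T|-1}\frac{l-|T'|}{l}\le\frac{k-1}k.$$

Let $u$ lower $y_i$ by $1$, raise each other $y_l$ with $l\in T\setminus T'$ by $1/(k-1)$, and adjust $w$ so that the left sides of (10) do not change. This direction moves only free variables. It changes $w_{T\setminus\{i\}}$ by $-1$, and $\|Au\|_\gamma=\sqrt{k/(k-1)}$. Hence (2) requires

$$1\le\Big(\frac{k-1}k+4\zeta\Big)\sqrt{\frac k{k-1}},$$

which is false for small $\zeta$.

The chain therefore contains a set of every size. Each $y_i$ is the difference of two consecutive values of $f$ along it, and the claim follows. $\square$

Some row of (9) must thus be perturbed by at least $H_m-1-2\zeta$, and $H_m-1>\ln m-\tfrac12$. Take $\varepsilon_i=\ln m-\tfrac12$ on (9), $\gamma_i=\varepsilon_i=0$ on (10), and $\eta$ small. Then $p=\sqrt e<2$ and the conclusion of Theorem 2.8 fails. Letting $m\to\infty$ shows that $e^{-t}$ cannot be replaced in (7) by any function that is $o(e^{-t})$.

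The same example settles the geometric form of the question up to an additive constant. Call a point $y$ of a polytope *$\gamma$-deep* if the smallest face containing $y$ contains every point of its affine hull within Euclidean distance $\gamma$ of $y$. Vertices are $\gamma$-deep.

**Corollary 2.10.** Let $x$ be a point of a polytope in $R^m$, and let $\gamma>0$.

(a) $x$ is the mean of a random $\gamma$-deep point whose covariance matrix is at most $\gamma^2I$.

(b) $x$ is within $\gamma(\ln m+3)$ of a $\gamma$-deep point in sup norm.

For $m\ge2$, the factor $\gamma^2$ in (a) cannot in general be lowered below $\gamma^2(1-H_m/m)$, and $\ln m+3$ in (b) cannot be replaced by $\ln m-\tfrac12$.

*Proof.* Translate the polytope into the interior of a box. Describe it by equations with slack variables whose upper bounds are never attained, and give these equations margin $0$. Add the equations $y=x$ with margin $\gamma$. A point of the polytope has this margin exactly when it is $\gamma$-deep. Parts (a) and (b) now follow from Theorems 2.6 and 2.8 with $\eta=0$.

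For the lower bounds, scale to $\gamma=1$ and use Proposition 2.9 with $\zeta=0$ and $x=(1,\dots,1)$. Every deep point is a permutation of $h$. Its sup-norm distance from $x$ is at least $H_m-1$. Its squared Euclidean distance from $x$ is $m-H_m$, because $\sum_kh_k^2=\sum_{l,l'}1/\max\{l,l'\}=2m-H_m$. $\square$

One question is left open. Suppose all $M$ rows of an LP receive the same margin $\gamma$ and the same tolerance. A tolerance of $\gamma(\ln M+3)$ suffices. Multiplying the rows (10) by a large constant shows that $\gamma(\ln\ln M-\tfrac12)$ does not suffice when $M=m+2^m-1$. So no dimension-free bound exists in this case either, but we do not know the exact order.

## 3. Applications

We use the margin inequality (2) to extract structure from the bases in two classes of CILPs.

### 3.1. Infinite network flow problems

Consider a countable directed network without loops in which every node has degree at most $D$ and every arc has capacity at most $U$. Here $A$ is the node–arc incidence matrix and $b$ is the vector of demands. A flow is basic exactly when its free arcs contain no cycle and no doubly infinite path [6,12]. The trees of a basic flow may still be infinite. A margin bounds their size.

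**Proposition 3.1.** Let $\gamma>0$. Every feasible flow is the mean of a random flow $Z$, respecting the capacities, such that

(i) the net inflow at each node $i$ has mean $b_i$ and standard deviation at most $\gamma$;

(ii) almost surely, every component of the free arc graph of $Z$ is a tree with at most $1+DU^2/(2\gamma^2)$ nodes.

*Proof.* Give every row margin $\gamma$. Each column has norm $\sqrt2/\gamma$, so Theorem 2.6 applies with $\eta=0$. It gives (i), and the free arcs form a forest because $Z$ is basic.

Suppose deleting a free arc $j$ leaves at least $k$ nodes on each side of its tree. Through the tree, send $1/k$ units out of each of $k$ nodes on one side and into each of $k$ nodes on the other. This gives a finitely supported $u$ with $|u_j|=1$ and $\|Au\|_\gamma=\sqrt{2/k}/\gamma$. Since $s_j(Z)\le U/2$, inequality (2) yields $k\le U^2/(2\gamma^2)$.

A finite subtree with $n\ge2$ nodes has an arc with at least $(n-1)/D$ nodes on each side, namely the arc from a centroid to its largest branch. This bounds the size of every finite subtree, and (ii) follows. $\square$

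### 3.2. Infinite horizon planning problems

Suppose the variables and rows of (1) are grouped, and numbered, by periods $1,2,\dots$. Each period has finitely many variables and at most $K$ rows. A row of period $n$ involves only variables of periods $n-1$ and $n$. We scale so that $U_j\le1$ and $\|a_i\|_1\le1$.

Discounted non-stationary Markov decision processes with bounded costs and boundedly many states, actions and side constraints per period have this form. The variables are the state–action probabilities, and the perturbation below may affect the balance equations as well as the side constraints.

In Example 1(b), an error in a distant period is amplified exponentially on its way back to the first. After a small perturbation, some optimal basis damps such errors instead.

**Proposition 3.2.** Suppose the program above is feasible. Let $\varepsilon>0$, and let $\gamma_i$ be as in (8). There are $b'$ with $\|b'-b\|_\infty\le\varepsilon$ and an optimal BFS $y$ for $b'$ such that the following holds for every horizon $N$. If $z\in Q$ satisfies the rows of the first $N$ periods with right-hand side $b'$, and agrees with $y$ on the variables of those periods outside $S(y)$, then every first-period variable satisfies

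$$|z_j-y_j|\le2^{-\lfloor(N-1)/L\rfloor},\qquad L=\lceil K/\gamma_{KN}^2\rceil.$$

*Proof.* Take $b'$ and $y$ from Theorem 2.8 with the choice (8). Let $u=z-y$, and let $\Delta_n$ be the largest $|u_j|$ in periods $1,\dots,n$.

Fix $n$ with $n+L\le N$. Let $\varphi_t$ equal $1$ for $t\le n$, equal $0$ for $t\ge n+L$, and be linear in between. Obtain $u'$ from $u$ by multiplying the variables of period $t$ by $\varphi_t$. Then $u'$ is finitely supported in $S(y)$. For a row $i$ of period $t$,

$$(Au')_i=\varphi_t(Au)_i+(\varphi_{t-1}-\varphi_t)\sum_{j\text{ in period }t-1}a_{ij}u_j.$$

The first term always vanishes. The second vanishes unless $n<t\le n+L$, in which case it is at most $\Delta_{n+L}/L$ in absolute value. Hence

$$\|Au'\|_\gamma\le\frac{\sqrt{KL}\,\Delta_{n+L}}{L\gamma_{KN}}\le\Delta_{n+L}.$$

Since $s_j(y)\le1/2$, inequality (2) gives $\Delta_n\le\Delta_{n+L}/2$. Iterating from $n=1$ and using $\Delta_N\le1$ completes the proof. $\square$

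For fixed $K$ and $\varepsilon$, the first $N$ periods of the basis therefore determine the optimal first decision $y$ prescribes to within $\exp(-\Omega(N/\ln^2N))$. No stability or controllability assumption on the dynamics is needed.
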